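# Ergodicity Criteria and Perturbation Bounds for a Nondegenerate $M_t/M_t/1$ Queue with Balking, Catastrophes, Server Failures and Repairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $M_t/M_t/1$ queue with balking, repairs and catastrophe intensities $\gamma_n(t)$ that depend on the queue length $n$. All intensities are bounded. The repair intensity, and the sum of the service and effective arrival intensities, have integrals over unit intervals bounded away from zero. The known uniform convergence bound for this model is expressed through $\inf_n\gamma_n(t)$. We show that the decisive quantity is the lower mean of $\gamma_n(t)$ over large boxes in $(n,t)$. The process is uniformly exponentially ergodic if and only if this mean is positive. The rate never exceeds the mean, and is asymptotically equal to it for rare catastrophes. We also characterize exponential ergodicity with geometric weights and, for periodic intensities with positive mean repair, service and effective arrival rates, exponential convergence to a periodic regime. Perturbation bounds and examples follow.

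## 1. Introduction

A network node may refuse packets when it is congested, lose its buffer in a failure, and stay idle until it is restarted. Its traffic varies in time, and the risk of failure may depend on the load. To compute the long-run characteristics of such a system, one needs to know whether, and how fast, it forgets its initial state.

For constant intensities, Krishna Kumar et al. [2] analyzed the single-server queue with catastrophes and repairs, and Tarabia [3] added balking. Nonstationary models with repairs were considered in [4, 5].

The model of this paper is due to Zeifman, Satin, Kovalev and Ammar [1]. Their Theorem 1 states that the distance between two distributions of the process contracts at least by the factor $\exp(-\int_0^t\gamma^*)$, where $\gamma^*(t)=\inf_n\gamma_n(t)$. Their Theorems 2 and 3 give sufficient conditions in weighted norms, provided that suitable weights can be found. Related queues are treated in [6] under large catastrophe or large service rates. Zeifman [7] extends the bounds with diagonal weights to general chains with catastrophes.

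All these conditions are only sufficient. A single state without catastrophes makes $\gamma^*\equiv0$, and then Theorems 1 and 2 of [1] and the method of [7] give no convergence. We replace the infimum by the lower mean
$$\underline\gamma=\sup_{m,h\in\mathbb N}\ \inf_{n\ge0,\,s\ge0}\ \frac1{mh}\sum_{j=n}^{n+m-1}\int_s^{s+h}\gamma_j(u)\,du. \tag{1.1}$$
Under the boundedness assumption of [1] and the nondegeneracy condition (B) below, we prove the following.

* Theorem 1 is a two-sided bound whose upper half is never weaker than Theorem 1 of [1]. It shows that uniform exponential ergodicity is equivalent to $\underline\gamma>0$. For catastrophe intensities $\varepsilon\gamma_n(t)$, the exact rate is $\varepsilon\underline\gamma+o(\varepsilon)$, whatever the load. For $\gamma_n(t)=\zeta_n\xi(t)$, it also characterizes weak ergodicity in the uniform operator topology.
* Theorem 2 characterizes exponential ergodicity with geometric weights.
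* Theorem 3 characterizes exponential convergence to a periodic regime, for periodic intensities with positive mean repair, service and effective arrival rates. Underloaded, critical and overloaded queues obey three different criteria.

The closest analogue of (1.1) that we know is in the work of Arendt and Batty [8, 9]. There, absorption over large regions determines the exponential stability and the weak-coupling behavior of Schrödinger semigroups. That setting is autonomous and self-adjoint, and absorbed mass disappears. Here it returns, and copies of the process that fail at different times must still be merged.

Our tools are classical coupling and splitting arguments [10, 11] and Harris' theorem in the form of [12]. The constants are not optimized. Where the weighted bounds of [1] apply, they may be numerically better, and they also allow nonexponential rates.

Section 2 describes the model. Section 3 contains the convergence results, Section 4 the perturbation bounds, and Section 5 examples.

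## 2. Model Description and Basic Notions

The process $X(t)$ takes values in $\{-1,0,1,\dots\}$. State $-1$ means that the server is under repair, and state $n\ge0$ means that it is operational with $n$ customers present. Let $k$ be the balking threshold, $\beta(t)\in[0,1]$ the joining probability, and $b(t)=\lambda(t)\beta(t)$ the effective arrival intensity of a long queue. The transitions are:

| Transition | Intensity |
|---|---|
| $n\to n+1$, $n\ge0$ | $\lambda_n(t)$, equal to $\lambda(t)$ for $n<k$ and to $b(t)$ for $n\ge k$ |
| $n\to n-1$, $n\ge1$ | $\mu(t)$ |
| $n\to-1$, $n\ge0$ | $\gamma_n(t)$ |
| $-1\to0$ | $\eta(t)$ |

All these functions are measurable. **We assume the following throughout.**

**(A)** $0\le\lambda,\mu,\eta,\gamma_n\le L$ for some $L\ge1$.

**(B)** For some $a\in(0,1]$ and all $t\ge0$, we have $\int_t^{t+1}\eta\ge a$ and $\int_t^{t+1}(b+\mu)\ge a$.

The unit length in (B) is only a choice of time scale. No relation between arrival and service intensities is required.

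The state probabilities satisfy the forward Kolmogorov system $\mathbf p'=A(t)\mathbf p$ in $l_1$. Let $U(t,s)$ be its Cauchy operator, $\|\cdot\|$ the $l_1$-norm, and $\mathbf e_x$ the unit vectors. The norm of $U(t,s)$ on vectors with zero sum is
$$\delta(s,t)=\tfrac12\sup_{x,y}\|U(t,s)(\mathbf e_x-\mathbf e_y)\|\le1 .$$
The process is *weakly ergodic in the uniform operator topology* if $\delta(0,t)\to0$. Its *uniform rate* $\omega$ is the supremum of those $\omega_0\ge0$ for which, with some $N$,
$$\delta(s,t)\le Ne^{-\omega_0(t-s)},\qquad 0\le s\le t. \tag{2.1}$$
It is *uniformly exponentially ergodic* if $\omega>0$.

For positive weights $d_n$ put $\|\mathbf x\|_{1D}=\sum d_n|x_n|$. The process is *exponentially ergodic in $l_{1D}$* if the norm of $U(t,s)$ on zero-sum vectors of $l_{1D}$ satisfies (2.1) with some $\omega_0>0$. For $d_n=z^n$ we denote this norm by $\delta_z(s,t)$. Let $E(t,j)$ be the mean number of customers given $X(0)=j$. If $W=\inf_{n\ge1}d_n/n>0$, exponential ergodicity in $l_{1D}$ gives a limiting mean, because
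$$|E(t,j)-E(t,0)|\le NW^{-1}(d_j+d_0)e^{-\omega_0t}. \tag{2.2}$$

Put $\Gamma=\sup_{n,t}(\gamma_n(t)-\gamma^*(t))$. Let $A^\circ$ and $U^\circ$ correspond to the catastrophe intensities $\gamma_n-\gamma^*$. Since $A-A^\circ=\gamma^*(\mathbf e_{-1}\mathbf 1^T-\mathrm{Id})$,
$$U(t,s)\mathbf x=e^{-\int_s^t\gamma^*}\,U^\circ(t,s)\mathbf x\qquad\text{if }\textstyle\sum_n x_n=0. \tag{2.3}$$
This is the reduction behind Theorem 1 of [1].

For a bounded nonnegative sequence $\zeta$ put
$$M_m(\zeta)=\inf_{n\ge0}\frac1m\sum_{j=n}^{n+m-1}\zeta_j,\qquad M(\zeta)=\sup_mM_m(\zeta)=\lim_{m\to\infty}M_m(\zeta).$$
The last equality holds because $mM_m$ is superadditive. Let $g_m(s,t)$ and $g_\infty(s,t)$ be the values of $M_m$ and $M$ on the sequence $(\int_s^t\gamma_n)_{n\ge0}$. Thus $\underline\gamma=\sup_{m,h}\inf_s g_m(s,s+h)/h$.

Finally, fix a starting time $s$, and let $\mathsf P_x,\mathsf E_x$ refer to $X(s)=x$. The *free walk* $Y$ on $\mathbb Z$ starts from $Y(s)=0$, jumps up with intensity $b$, and jumps down with intensity $\mu$. Put
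$$I_x(t)=\int_s^t\gamma_{x+Y(u)}(u)\,du,\qquad \tau=\inf\{u\ge s:X(u)\le k\}.$$
Here we set $\gamma_j=\sup_{n\ge0}\gamma_n$ for $j<0$. With this convention, the mean of $\int_s^t\gamma_j$ over any $m$ consecutive integers is at least $g_m(s,t)$.

Before $\tau$, the queue is a free walk killed at the catastrophe intensity. Hence, for $f\ge0$,
$$\mathsf E_x[f(X(t));\tau>t]=\mathsf E\Big[f(x+Y(t))e^{-I_x(t)};\ \min_{[s,t]}(x+Y)>k\Big]. \tag{2.4}$$
Let $\Pi$ be a Poisson variable with mean $2L(t-s)$. It stochastically dominates the number of jumps of $Y$ on $[s,t]$. Counting the arrivals after $\tau$ shows that
$$\text{given }\tau\le t,\quad X(t)\text{ is stochastically dominated by }k+\Pi. \tag{2.5}$$
Constants denoted by $C$ never depend on the starting time or state.

## 3. Bounds on the rate of convergence

**First approach: the uniform norm.** We need a lower bound, an estimate for merging nearby states, and an estimate for the catastrophe intensity met by the free walk.

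**Lemma 1.** *Fix $T>0$ and $z>1$. There are $r_m\to0$ such that, for all large $m$, all $s\ge0$ and $t=s+T$,*
$$\delta(s,t)\ge e^{-g_m(s,t)}-r_m,\qquad 2\delta_z(s,t)\ge\exp\Big(-g_m(s,t)-\log z\int_s^t(\mu-b)\Big)-r_m .$$

**Proof.** We treat both bounds together by allowing $z\ge1$. Let $\ell=\lfloor\sqrt m\rfloor$, with $m$ so large that $\ell>k$ and $m>4\ell$. Put $q=\mathsf E[z^\Pi;\Pi>\ell]$, and let $F$ be the event that $Y$ makes at most $\ell$ jumps on $[s,t]$.

Fix $n\ge0$ and consider the $m-4\ell$ starting points $x\in[n+3\ell,n+m-\ell)$. On $F$, the paths $x+Y$ occupy distinct points of $[n+2\ell,n+m)$ at each time. Therefore $\sum_xI_x(t)\le\sum_{j=n}^{n+m-1}\int_s^t\gamma_j$. By (2.4) and Jensen's inequality for the average over $x$, one of these points satisfies
$$\mathsf E_x[z^{X(t)-x};X(t)\ge2\ell]\ge \mathsf E[z^{Y(t)};F]\,\exp\Big(-\frac1{m-4\ell}\sum_{j=n}^{n+m-1}\int_s^t\gamma_j\Big).$$
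Also $\mathsf E[z^{Y(t)};F]\ge z^{\mathsf EY(t)}-q$, while (2.5) gives $\mathsf E_0[z^{X(t)-x};X(t)\ge2\ell]\le q$.

The difference between the expectations under $\mathsf P_x$ and $\mathsf P_0$ is at most $\delta(s,t)$ if $z=1$, and at most $2\delta_z(s,t)$ if $z>1$. Optimizing over $n$, we bound these quantities below by
$$z^{\mathsf EY(t)}\exp\Big(-\frac m{m-4\ell}\,g_m(s,t)\Big)-2q .$$
Now $\mathsf EY(t)=\int_s^t(b-\mu)\le LT$ and $g_m(s,t)\le LT$. Since $q\to0$ and $\ell/m\to0$, both claims follow. ∎

**Lemma 2.**

*(i) For $u\ge s+1$,*
$$\sum_j|\mathsf P(Y(u)=j+1)-\mathsf P(Y(u)=j)|\le\frac{10}{\sqrt{a\lfloor u-s\rfloor}}.$$

*(ii) For $x\ge-1$ and $T>0$, with $C=C(L,a)$,*
$$\|U(s+T,s)(\mathbf e_{x+1}-\mathbf e_x)\|\le C\,(T^{-1/2}+\Gamma T^{1/2}).$$

*(iii) For each integer $R\ge0$ there is $\kappa_R=\kappa_R(L,a)\in(0,1)$ with the following property. Whenever $t\ge s+2$, some probability vector $\mathbf q$ satisfies $U(t,s)\mathbf e_x\ge\kappa_R\mathbf q$ for all $x\le R$.*

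**Proof.** We use the standard supermartingale estimate for a hitting time (compare [11, Chapter 17]). Run two independent queues without catastrophes, $X'<X''$, from nonnegative states at distance $d$, until their meeting time $S$. Their difference $D$ decreases by one with intensity $\lambda_{X'}+\mu\ge b+\mu$. It increases by one with intensity $\lambda_{X''}+\mu1_{X'\ge1}$, which is no larger.

Thus $D$ is a supermartingale, and it reaches a level $K>d$ before $0$ with probability at most $d/K$. While $0<D<K$, the drift of $D(2K-D)$ is at most $-(b+\mu)$. Put $\Sigma=\int_s^t(b+\mu)$. By optional stopping, $D$ stays in $(0,K)$ up to time $t$ with probability at most $2Kd/\Sigma$. Taking $K=\lceil\sqrt\Sigma\,\rceil$ gives
$$\mathsf P(S>t)\le 5d/\sqrt\Sigma . \tag{3.1}$$
This bound is trivial if $\Sigma<1$ or $d\ge K$. The same argument applies to two free walks, and the coupling inequality then gives (i).

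For (ii), by (2.3) we may assume that all $\gamma_n\le\Gamma$. For catastrophe-free copies started at $x$ and $x+1$, we claim that $\mathsf P(S>s+u)\le C/\sqrt u$. If $x\ge0$, this follows from (3.1).

If $x=-1$, wait for the repair. Its duration exceeds $u/2$ with probability at most $e^{-a\lfloor u/2\rfloor}$. When it ends, the mean distance between the copies is at most $L/(1-e^{-a})$. Applying (3.1) from that moment proves the claim.

Now add the catastrophes. One of them strikes either copy before $\min(S,s+T)$ with probability at most $2\Gamma\int_0^TCu^{-1/2}du$. If the copies meet before this happens, we let them move together. This proves (ii).

For (iii), note that total exit intensities are at most $3L$. During $[s,s+1]$, the process goes from $x$ to $\max(x,0)$ with probability at least $ae^{-3L}$. On $[s+1,s+2]$, either $\int\mu\ge a/2$ or $\int b\ge a/2$. In the first case let the process go straight down to $0$, and in the second straight up to $R$. This has probability at least $e^{-3L}(a/2)^R/R!$. Take for $\mathbf q$ the law at time $t$ of the process started from that common state at time $s+2$. ∎

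**Lemma 3.** *Fix $m$. Put $C_1=30Lm/\sqrt a$, $w_0=0$, and $w_i=\max(0,1-C_1/\sqrt i)$ for $i\ge1$. For all $x\in\mathbb Z$ and integers $B\ge1$,*
$$\mathsf EI_x(s+B)\ge\sum_{i=0}^{B-1}w_i\,g_m(s+i,s+i+1),\qquad \sum_{i=0}^{B-1}(1-w_i)\le3C_1\sqrt B .$$

**Proof.** The second inequality is immediate. For the first, put $y_j(u)=\mathsf P(Y(u)=j)$, so that $y_j'=b(y_{j-1}-y_j)+\mu(y_{j+1}-y_j)$. On $\Delta=[s+i,s+i+1]$ with $i\ge1$, Lemma 2(i) gives
$$\sum_j|y_{j+1}-y_j|\le\frac{10}{\sqrt{ai}},\qquad\sum_j|y_j'|\le\frac{20L}{\sqrt{ai}}. \tag{3.2}$$
Let $f_n=\min\{y_j(u):n\le j<n+m,\ u\in\Delta\}\ge0$. Then
$$f_n\ge y_n(s+i)-\sum_{j=n}^{n+m-1}\Big(|y_{j+1}(s+i)-y_j(s+i)|+\int_\Delta|y_j'|\Big),$$
so $\sum_nf_n\ge w_i$ by (3.2). Moreover, $y_j(u)\ge\frac1m\sum_{j-m<n\le j}f_n$ on $\Delta$. Hence
$$\int_\Delta\sum_jy_j\gamma_{x+j}\ge\sum_nf_n\,\frac1m\sum_{j=n}^{n+m-1}\int_\Delta\gamma_{x+j}\ge w_i\,g_m(s+i,s+i+1).$$
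Summing over $i$ completes the proof. ∎

For integers $m,h\ge1$, the gain from averaging is measured by
$$G(s,t)=\sum_{0\le i\le(t-s)/h-1}\Big(g_m(s+ih,s+ih+h)-\int_{s+ih}^{s+ih+h}\gamma^*\Big)\ge0 .$$

**Theorem 1.** *Assume (A) and (B), and fix $m,h$. There are $c_0\in(0,1)$ and $C_0>0$, depending only on $L,a,k,m,h$, such that for all $0\le s\le t$*
$$e^{-g_\infty(s,t)}\ \le\ \delta(s,t)\ \le\ e^{-\int_s^t\gamma^*}\min\big\{1,\ 13\,e^{-c\,G(s,t)}\big\}, \tag{3.3}$$
*where $c=\max\{c_0,\ 1-C_0\Gamma^{1/6}\}$.*

**Proof.** The lower bound follows from Lemma 1 as $m\to\infty$.

For the upper bound, (2.3) allows us to assume that $\gamma^*=0$ and $0\le\gamma_n\le\Gamma$. The case $\Gamma=0$ is trivial. Taking $h$ as the time unit multiplies $L$ and $\Gamma$ by $h$ and preserves (B), so we also assume $h=1$.

*Step 1: splitting.* Choose integers $B\ge2$ and $K\ge1$, and a number $0<\psi\le e^{-\Gamma B}$ such that $\alpha:=\psi\Gamma B\le1/2$. Put $G_i=g_m(s+i,s+i+1)$ for $0\le i\le t-s-1$, and $G_i=0$ for all other integers $i$. For an offset $o\in\{0,\dots,B-1\}$ and $j\in\mathbb Z$, define
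$$t_j=s+o+jB,\qquad\alpha_j=\psi\sum_{i=0}^{B-1}w_i\,G_{o+(j-1)B+i}\le\alpha .$$

Start the process from any state $x$ at time $t_{j-1}$, where $j\ge1$. Then $I_x(t_j)\le\Gamma B$, so (2.4) and Lemma 3 give
$$\mathsf P_x(\tau\le t_j)\ge1-\mathsf Ee^{-I_x(t_j)}\ge e^{-\Gamma B}\,\mathsf EI_x(t_j)\ge\alpha_j .$$
Let $\mathcal Q$ be the set of laws $\mathbf q$ with $\sum_n(n+1)q_n\le\ell:=k+1+2LB$. By (2.5), there are probability vectors $\mathbf q_x\in\mathcal Q$ and $\mathbf r_x$ such that
$$U(t_j,t_{j-1})\mathbf e_x=\alpha_j\mathbf q_x+(1-\alpha_j)\mathbf r_x. \tag{3.4}$$
The weight $\alpha_j$ is the same for all $x$. Note that a visit to $\{0,\dots,k\}$ serves the same purpose here as a catastrophe.

*Step 2: recursion.* Put
$$\theta=\sup_{u\ge0}\ \sup_{\mathbf q,\mathbf q'\in\mathcal Q}\tfrac12\|U(u+KB,u)(\mathbf q-\mathbf q')\|,\qquad\rho=1-\theta(1-\alpha)^{-K},$$
and suppose that $\rho>0$. Let $n$ be the largest integer with $t_n\le t$, and write $\delta_j=\delta(t_j,t)$ for $0\le j\le n$. By (3.4),
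$$\delta_{j-1}\le(1-\alpha_j)\delta_j+\alpha_j\theta\,\delta_{j+K},\qquad1\le j\le n-K .$$

We show by backward induction that $\delta_j\le P_j:=\prod_{j<i\le n-K}(1-\rho\alpha_i)$. For $j\ge n-K$ the product is empty and the claim is trivial. Since $P_{j+K}\le(1-\alpha)^{-K}P_j$, the induction step is
$$\delta_{j-1}\le\big(1-\alpha_j+\alpha_j(1-\rho)\big)P_j=P_{j-1}.$$
Consequently $\delta(s,t)\le\exp(-\rho\sum_{1\le j\le n-K}\alpha_j)$, which also holds when the sum is empty.

Since $\alpha_j=0$ unless $0\le j\le n+1$, this sum omits at most $K+2$ nonzero terms. The average of $\sum_{j\in\mathbb Z}\alpha_j$ over the $B$ offsets is $\psi wG(s,t)$, where $w=B^{-1}\sum_{i<B}w_i$. The best offset therefore gives
$$\delta(s,t)\le\exp\big((K+2)\alpha-\rho\,\psi\,w\,G(s,t)\big). \tag{3.5}$$

*Step 3: arbitrary $\Gamma$.* Take $K=1$ and the least $B$ with $w_{B-1}\ge1/2$. Every law in $\mathcal Q$ gives mass at least $1/2$ to the states $x\le R:=\lceil2\ell\rceil$. By Lemma 2(iii), $\theta\le1-\kappa$ with $\kappa=\kappa_R/2$.

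Take $\psi=\min\{e^{-LB},\kappa/(2LB)\}$. Then $\alpha\le\kappa/2$, $\rho\ge\kappa/2$ and $w\ge1/(2B)$. So (3.5) yields $\delta\le e^{3/2}e^{-c_0G}$ with $c_0=\kappa\psi/(4B)$.

*Step 4: small $\Gamma$.* For $\Gamma\le1/8$ take
$$B=\lceil\Gamma^{-1/3}\rceil,\qquad K=\lceil1/(\Gamma B)\rceil,\qquad\psi=e^{-\Gamma B}.$$
Then $\Gamma B\le2\Gamma^{2/3}\le1/2$ and $1\le KB\Gamma\le3/2$. Hence $(K+2)\alpha\le5/2$ and $(1-\alpha)^{-K}\le e^3$.

For $\mathbf q\in\mathcal Q$, the vector $\mathbf q-\mathbf e_{-1}$ is a combination of the vectors $\mathbf e_{x+1}-\mathbf e_x$ with nonnegative coefficients of total at most $\ell$. Lemma 2(ii) with $T=KB$ gives $\theta\le C\ell\sqrt\Gamma\le C'\Gamma^{1/6}$. Lemma 3 gives $w\ge1-3C_1\Gamma^{1/6}$.

Thus each of $\rho,\psi,w$ is at least $1-C''\Gamma^{1/6}$. Put $C_0=\max\{2,3C''\}$. If $1-C_0\Gamma^{1/6}>0$, then $\Gamma\le1/8$ and $\rho>0$, and (3.5) yields
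$$\delta\le e^{5/2}e^{-(1-C_0\Gamma^{1/6})G}.$$
Since $e^{5/2}<13$, the theorem follows. ∎

**Corollary 1.** *Under (A) and (B), $\omega\le\underline\gamma$, and $\omega>0$ if and only if $\underline\gamma>0$. If $\omega(\varepsilon)$ is the uniform rate for the catastrophe intensities $\varepsilon\gamma_n(t)$, with the other intensities fixed, then*
$$\lim_{\varepsilon\downarrow0}\omega(\varepsilon)/\varepsilon=\underline\gamma .$$

**Proof.** For integer $T$ and every $m$, we have $\inf_sg_m(s,s+T)\le\underline\gamma T$. Lemma 1 gives $\sup_s\delta(s,s+T)\ge e^{-\underline\gamma T}$, so $\omega\le\underline\gamma$.

Conversely, put $g=\inf_sg_m(s,s+h)/h$. Since $c\le1$, (3.3) implies
$$\delta(s,t)\le13\,e^{-cg(t-s-h)}. \tag{3.6}$$
Thus $\omega\ge c_0g$. For $\varepsilon\le1$, the same two bounds give
$$g\big(1-C_0(\varepsilon L)^{1/6}\big)\le\omega(\varepsilon)/\varepsilon\le\underline\gamma .$$
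Let $\varepsilon\to0$, and then choose $m,h$ so that $g$ approaches $\underline\gamma$. ∎

**Corollary 2.** *Assume (A) and (B), and let $\gamma_n(t)=\zeta_n\xi(t)$ with $\zeta,\xi$ bounded and nonnegative. The process is weakly ergodic in the uniform operator topology if and only if $M(\zeta)>0$ and $\int_0^\infty\xi=\infty$. If these conditions hold and $\xi(t)\to0$, then*
$$\log\delta(0,t)\sim-M(\zeta)\int_0^t\xi(u)\,du,\qquad t\to\infty .$$

**Proof.** Here $g_m(s,t)=M_m(\zeta)\int_s^t\xi$. For $t\ge s+1$, Theorem 1 with $h=1$ gives
$$e^{-M(\zeta)\int_0^t\xi}\le\delta(0,t)\le\delta(s,t)\le13\,e^{-cM_m(\zeta)\int_s^{t-1}\xi}.$$
This proves the criterion. If $\xi\to0$, apply the upper bound to the model on $[s,\infty)$. Its value of $\Gamma$ tends to $0$ as $s\to\infty$, so $c\to1$. Let $t$, then $s$, then $m$ tend to infinity. ∎

**Remark.** For 1-periodic intensities, (2.3) and Corollary 1 show that the exponent $\int_0^1\gamma^*$ of [1, Theorem 1] is exact if and only if it equals $\underline\gamma$. Otherwise (3.3) gives a strictly larger exponent.

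**Remark.** Neither half of (B) can be omitted. Let $\gamma_0=\gamma_1=0$ and $\gamma_n=1$ for $n\ge2$, so that $\underline\gamma=1$. The chain has two absorbing states if $\lambda=\eta=0$ and $\mu=1$, and also if $\lambda=\mu=0$ and $\eta=1$.

**Second approach: weighted norms.** We require the weights to satisfy a drift inequality only over a long time interval. This allows for states and times without catastrophes.

**Lemma 4.** *Let $H:\mathbb Z\to\mathbb R$ be Lipschitz, with $H(n)\to\infty$ as $n\to+\infty$. Suppose that for some integer $B\ge2$ the variables*
$$\Xi_x=H(x+Y(s+B))-H(x)-I_x(s+B) \tag{3.7}$$
*satisfy $\mathsf E\,\Xi_x\le-1$ for all $x$ and all integers $s\ge0$. Then, for all small $\vartheta>0$, the process is exponentially ergodic in $l_{1D}$ with $d_n=e^{\vartheta H(n)}$.*

**Proof.** The variable $|\Xi_x|$ is stochastically dominated by $C(1+\Pi)$. Hence $\mathsf Ee^{\vartheta\Xi_x}\le1-\vartheta+C\vartheta^2\le1-\vartheta/2$ for small $\vartheta\le1$. By (2.4) and (2.5), there is $K>0$ such that
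$$\mathsf E_xd_{X(t)}\le\mathsf E\big[d_{x+Y(t)}e^{-I_x(t)}\big]+K,\qquad0\le t-s\le B .$$
Since $\inf_{n\ge-1}d_n>0$, this bounds $\|U(t,s)\|_{1D}$ uniformly for $t-s\le B$. For integer $s$, using $e^{-I_x}\le e^{-\vartheta I_x}$, it also gives
$$\mathsf E_xd_{X(s+B)}\le(1-\vartheta/2)\,d_x+K .$$

We now use [12, Theorem 1.3]. Let a Markov kernel $P$ and a function $V\ge0$ satisfy $PV\le\rho V+K$ with $\rho\in(0,1)$. Let $P(x,\cdot)\ge\kappa\mathbf q$ on $\{V\le R\}$ for a law $\mathbf q$, some $\kappa\in(0,1)$ and some $R>2K/(1-\rho)$. Then $P$ strictly contracts differences of laws in the norm $\sum_n(1+\nu V(n))|x_n|$. Both $\nu>0$ and the contraction factor depend only on $\rho,K,R,\kappa$.

Take $V(n)=d_n$. Its sublevel sets are finite, so Lemma 2(iii) supplies the minorization. All operators $U(jB+B,jB)$ therefore contract zero-sum vectors by one common factor, in one norm equivalent to $\|\cdot\|_{1D}$. Multiplying these operators and using the bound on the two end intervals proves the lemma. ∎

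**Theorem 2.** *Assume (A) and (B). The process is exponentially ergodic in $l_{1D}$ with $d_n=z^n$ for some $z>1$ if and only if*
$$\inf_{s\ge0}\Big(g_m(s,s+h)+\sigma\int_s^{s+h}(\mu-b)\Big)>0 \tag{3.8}$$
*for some $m,h\in\mathbb N$ and $\sigma>0$. In that case every $z>1$ close enough to $1$ works, and the limiting mean exists and satisfies (2.2).*

**Proof.** Suppose that the infimum equals $g>0$, and rescale time so that $h=1$. For $H(n)=\sigma n$, Lemma 3 gives $\mathsf E\,\Xi_x\le-gB+3LC_1\sqrt B$. This is at most $-1$ for large $B$, so Lemma 4 applies.

Conversely, choose an integer $h$ such that $\delta_z(s,s+h)\le1/8$ for all $s$. In Lemma 1 with $T=h$, choose $m$ with $r_m\le1/4$. For $\sigma=\log z$, the infimum in (3.8) is then at least $\log2$. ∎

Geometric weights do not detect every case of exponential convergence. For periodic intensities we can find all such cases. A bar denotes the integral over $[0,1]$, and $\bar\gamma=(\bar\gamma_n)_{n\ge0}$.

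**Theorem 3.** *Let all intensities be 1-periodic and satisfy (A), with $\bar\eta,\bar b,\bar\mu>0$. The following are equivalent.*

1. *There are a 1-periodic probability solution $\boldsymbol\pi(t)$, a number $\omega_0>0$ and finite constants $N_x$ such that $\|U(t,0)\mathbf e_x-\boldsymbol\pi(t)\|\le N_xe^{-\omega_0t}$ for all $x$ and $t$.*
2. *The process is exponentially ergodic in $l_{1D}$ for some weights such that $\log d_n$ is Lipschitz and $\liminf_n n^{-1}\log d_n>0$.*
3. *One of the following holds:*
   * *$\bar b<\bar\mu$;*
   * *$\bar b=\bar\mu$ and $M(\bar\gamma)>0$;*
   * *$\bar b>\bar\mu$ and $\chi:=\liminf_{n\to\infty}\frac1n\sum_{j=0}^{n-1}\bar\gamma_j>0$.*

*In the last case one may take $d_n=\exp\big(\vartheta\sum_{j=0}^{n-1}(\bar\gamma_j-\chi/2)\big)$ for $n\ge0$, with small $\vartheta>0$. In all three cases the limiting mean exists and satisfies (2.2).*

**Proof.** Condition (B) holds by periodicity. Put $v=\bar b-\bar\mu$ and $s=0$.

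*3 ⇒ 2.* The first two cases follow from Theorem 2, because $g_m$ equals $M_m(\bar\gamma)$ on every unit interval.

In the third case, define $\Psi$ on $\mathbb Z$ by $\Psi(0)=0$ and $\Psi(n+1)-\Psi(n)=\bar\gamma_n$. With $y_j$ as in Lemma 3, we have
$$\mathsf E\Psi(x+Y(B))-\Psi(x)=\int_0^B\sum_j\big(b(u)y_j(u)-\mu(u)y_{j+1}(u)\big)\bar\gamma_{x+j}\,du,$$
$$\mathsf EI_x(B)=\int_0^B\sum_jy_j(u)\gamma_{x+j}(u)\,du .$$
By (3.2), replacing $y_j(u)$ and $y_{j+1}(u)$ by $y_j(\lfloor u\rfloor)$ changes each integral by $O(\sqrt B)$, uniformly in $x$. By periodicity, the integrals then become $vZ$ and $Z$, where $Z=\sum_{i<B}\sum_jy_j(i)\bar\gamma_{x+j}$.

Take $H(n)=(\Psi(n)-\chi n/2)/v$. Since $\mathsf EY(B)=vB$, we obtain $\mathsf E\,\Xi_x=-\chi B/2+O(\sqrt B)$. Also $\liminf_n H(n)/n=\chi/(2v)>0$. Lemma 4 applies with large $B$.

*2 ⇒ 1.* By (2.5), $U(1,0)\mathbf e_0\in l_{1D}$. The differences
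$$U(j+1,0)\mathbf e_0-U(j,0)\mathbf e_0=U(j,0)\big(U(1,0)\mathbf e_0-\mathbf e_0\big)$$
therefore decay geometrically in $l_{1D}$. So $U(j,0)\mathbf e_0$ converges in $l_{1D}$ to a probability vector $\boldsymbol\pi(0)$ fixed by $U(1,0)$. Put $\boldsymbol\pi(t)=U(t,0)\boldsymbol\pi(0)$, and apply statement 2 to $\mathbf e_x-\boldsymbol\pi(0)$.

*1 ⇒ 3.* We may assume $v\ge0$. The chain $(X(j))_{j\ge0}$ is homogeneous. Its nonnegative states lie in one closed aperiodic class, which carries the stationary law $\boldsymbol\pi(0)$.

Kendall's theorem [10, Theorem 15.1.1] says that if the $j$-step return probabilities of a state converge geometrically to a positive limit, then its return time has an exponential moment. Let $T_0=\min\{j\ge0:X(j)=0\}$. By this theorem and irreducibility, $V(x)=\mathsf E_xe^{2\sigma T_0}$ is finite on the class for some $\sigma>0$. It satisfies
$$\mathsf E_xV(X(1))=e^{-2\sigma}V(x),\qquad x\ge1. \tag{3.9}$$

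The one-step probabilities of $x\to x\pm1$ are at least $e^{-3L}\min(\bar b,\bar\mu)$. So (3.9) shows that $H=\log V\ge0$ is Lipschitz on the nonnegative integers. Extend $H$ by zero to the negative integers, and define $\Xi_x$ by (3.7) with $B=1$. By (2.4) and (3.9), there is $n_0$ such that
$$\mathsf Ee^{\Xi_x}\le e^{-2\sigma}+\mathsf E[e^{C\Pi};\Pi\ge x-k]\le e^{-\sigma},\qquad x\ge n_0 .$$
Jensen's inequality gives $\mathsf E\,\Xi_x\le-\sigma$ for these $x$.

Sum this inequality over $n\le x<n+m$, where $n\ge n_0$. For every integer $y$, telescoping and the Lipschitz property give
$$\Big|\sum_{x=n}^{n+m-1}\big(H(x+y)-H(x)\big)-y\big(H(n+m)-H(n)\big)\Big|\le Cy^2 .$$
Also $\sum_xI_x(1)\le\sum_{j=n}^{n+m-1}\bar\gamma_j+L\max_{[0,1]}|Y|$. Taking expectations, we find
$$\sum_{j=n}^{n+m-1}\bar\gamma_j\ \ge\ \sigma m+v\big(H(n+m)-H(n)\big)-C,$$
with $C$ independent of $n$ and $m$.

If $v=0$, this gives $M(\bar\gamma)\ge\sigma$, since any window contains at most $n_0$ indices below $n_0$. If $v>0$, take $n=n_0$ and use $H\ge0$ to obtain $\chi\ge\sigma$. ∎

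## 4. Perturbation bounds

Consider a second queue of the same structure, with bounded intensities marked by a tilde. It need not satisfy (B). Suppose that for all $n$ and $t$
$$|\eta-\tilde\eta|\le\hat\epsilon_1,\qquad|\lambda_n-\tilde\lambda_n|+|\mu-\tilde\mu|\le\hat\epsilon_1,\qquad|\gamma_n-\tilde\gamma_n|\le\hat\epsilon_2. \tag{4.1}$$
We use the usual variation-of-constants argument (see [13]). Lemma 2(ii) improves it for perturbations of the transitions between neighboring states.

**Theorem 4.** *Assume (A), (B), (4.1) and $\underline\gamma>0$. Let $N$ and $\omega_0>0$ satisfy (2.1), for instance as in (3.6). Then, for any initial distributions and with $C=C(L,a)$,*
$$\limsup_{t\to\infty}\|\mathbf p(t)-\tilde{\mathbf p}(t)\|\le\frac{CN\hat\epsilon_1}{\sqrt{\omega_0}}\Big(1+\frac\Gamma{\omega_0}\Big)+\frac{2N\hat\epsilon_2}{\omega_0}. \tag{4.2}$$

**Proof.** We have
$$\mathbf p(t)-\tilde{\mathbf p}(t)=U(t,0)\big(\mathbf p(0)-\tilde{\mathbf p}(0)\big)+\int_0^tU(t,u)\big(A(u)-\tilde A(u)\big)\tilde{\mathbf p}(u)\,du,$$
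and the first term tends to zero. The vector $(A-\tilde A)\tilde{\mathbf p}$ has two parts.

The catastrophe part has zero sum and norm at most $2\hat\epsilon_2$. By (2.1), it contributes at most the last term of (4.2).

The remaining part is a combination of the vectors $\mathbf e_{x+1}-\mathbf e_x$, with coefficients of total absolute value at most $\hat\epsilon_1$. Put $T=t-u$. Applying Lemma 2(ii) on the first half of $[u,t]$ and (2.1) on the second half, we get
$$\|U(t,u)(\mathbf e_{x+1}-\mathbf e_x)\|\le CN\,(T^{-1/2}+\Gamma T^{1/2})\,e^{-\omega_0T/2}.$$
Integration over $T>0$ gives the first term of (4.2). ∎

For catastrophe intensities $\varepsilon\gamma_n(t)$ with $\underline\gamma>0$, bound (3.6) provides a bounded $N$ and an $\omega_0$ of order $\varepsilon$. The right side of (4.2) is then $O(\hat\epsilon_1\varepsilon^{-1/2}+\hat\epsilon_2\varepsilon^{-1})$. Theorem 4 of [1], when it applies, gives the order $\varepsilon^{-1}$ for both kinds of perturbation.

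## 5. Examples

**Example 1.** Take the overloaded queue of [1, Example 1]:
$$\eta=3+\sin2\pi t,\quad\lambda=10+10\sin2\pi t,\quad\mu=2+\cos2\pi t,\quad\beta=0.7,\quad k=100 .$$
Let $\zeta_n=1$ if $10$ divides $n$, and $\zeta_n=0$ otherwise. In each of the following cases $\gamma^*\equiv0$.

* If $\gamma_n(t)=\varepsilon\zeta_n(2+0.5\cos2\pi t)$, then $0<\omega\le\varepsilon/5$ for every $\varepsilon>0$. Bound (3.6) with $m=10$ and $h=1$ gives $\omega=\varepsilon/5+O(\varepsilon^{7/6})$ as $\varepsilon\to0$.
* If $\gamma_n(t)=\zeta_n/(1+t)$, Corollary 2 gives $\delta(0,t)=t^{-1/10+o(1)}$.
* If $\gamma_n(t)=\varepsilon(1+\sin(n-t^2))$, the lower mean is $\varepsilon$, because sums of $\sin(n-t^2)$ over consecutive $n$ are uniformly bounded. Hence $\omega>0$ for every $\varepsilon>0$, and $\omega\sim\varepsilon$ as $\varepsilon\to0$.

**Example 2.** Let $\gamma_n=0$ for $n\in\bigcup_{j\ge1}[2^j,2^j+j]$, and $\gamma_n=1$ otherwise. Let the other intensities be as in Theorem 3. Here $M(\bar\gamma)=0$ and $\chi=1$. Theorem 1 gives $\delta(s,t)\equiv1$. Nevertheless, by Theorem 3, the process converges exponentially to a periodic regime from each initial state if and only if $\bar b\ne\bar\mu$.

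Thus, as the load grows, exponential convergence is lost at the critical value and then returns. For $\bar b>\bar\mu$ condition (3.8) fails, so no geometric weights give exponential ergodicity, whereas the weights of Theorem 3 do.

**Example 3.** Let $\mu=\eta=\beta=1$ and $\gamma_n=\varepsilon$, and let $\lambda$ be constant. The stationary law satisfies $\mathsf P(X\ge n)=\varrho^n/(1+\varepsilon)$ for $n\ge0$, where $\varrho\in(0,1)$ solves
$$\varrho^2-(\lambda+1+\varepsilon)\varrho+\lambda=0 .$$
At $\lambda=1$, as $\varepsilon\to0$,
$$1-\varrho\sim\sqrt\varepsilon,\qquad\frac{\partial\varrho}{\partial\lambda}=\frac{1-\varrho}{2(1-\varrho)+\varepsilon}\to\frac12 .$$
For $n=\lceil\varepsilon^{-1/2}\rceil$, the derivative of $\mathsf P(X\ge n)$ with respect to $\lambda$ is therefore asymptotic to $\varepsilon^{-1/2}/(2e)$. Hence the order $\hat\epsilon_1\varepsilon^{-1/2}$ obtained from Theorem 4 cannot be improved in general.
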